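# Online Learning with Prior Knowledge: The Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online convex optimization with state information, a decision maker sees a state in $\mathbb R^d$ before choosing a point in $\mathbb R^n$, and is compared with the best Lipschitz map from states to decisions. Hazan and Megiddo bounded the regret by $O(T^{1-1/(d+2)})$, and chaining has since given the optimal exponent. This paper is about the leading constant.

For $d=1$ and $d=2$ we find, in closed form, the asymptotically best bound that does not depend on $n$. For every $d\ge3$ and every $n$ we prove that the normalized minimax regret converges, and that the limit can be approached in logarithmic time per round. As $d$ grows, the limit is asymptotic to Jung's constant of $\mathbb R^n$ times the optimal sphere-packing distance of $\mathbb R^d$, uniformly in $n$.

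## 1 Introduction

A power company sets the output of $n$ generators every morning, after reading $d$ weather gauges and before learning the day's demand. Over $T$ days it hopes to do nearly as well as any fixed rule that gives similar settings for similar readings. We ask how large the shortfall must be, up to a factor that tends to one.

Hazan and Megiddo [HM07] modeled this problem with convex costs and $L$-Lipschitz rules, and called the shortfall the *$L$-regret*. Their main theorem bounds it by $O(T^{1-1/(d+2)})$, independently of $n$. They also proved a lower bound of order $T^{1-1/d}$.

Rakhlin, Sridharan and Tewari [RST15] closed the gap between these exponents nonconstructively. Explicit chaining algorithms were given by Gaillard and Gerchinovitz [GG15] and by Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz [CGGG17]. The closest work to ours is by Liautaud, Gaillard and Wintenberger [LGW25a, LGW25b]. For scalar decisions, their efficient algorithms have rates $\sqrt T$ for $d=1$, $\sqrt T\log T$ for $d=2$, and $T^{1-1/d}$ for $d\ge3$.

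These bounds pay for each scale separately, which loses constant factors and, in the plane, a factor $\sqrt{\log T}$. The only exact constant we know of in this model is for $L=0$. There Abernethy, Bartlett, Rakhlin and Tewari [ABRT08] showed that the minimax regret is $GR\sqrt T$, for gradients of norm at most $G$ and a ball of radius $R$ in dimension $n\ge3$.

Let the state space $\mathcal I$ have volume $|\mathcal I|$ and diameter $W$. We prove the following.

| States | Regret attained | The lower bound matches it |
|---|---|---|
| $d=1$ | $G\sqrt{R(R+LW)\,T}$ | up to a factor tending to $1$ with $n$, for an interval and a ball |
| $d=2$ | $(1+o(1))\,GL\sqrt{\lvert\mathcal I\rvert\,T\ln T/(2\pi)}$ | up to a factor $1-O(\sqrt{\ln(2n)/n})$ |
| $d\ge3$ | $(1+o(1))\,c_{d,n}\,GL\,\lvert\mathcal I\rvert^{1/d}\,T^{1-1/d}$ | up to a factor $1+o(1)$, for every $n$ |

The constant $c_{d,n}$ depends on neither the shape of the state space nor that of the decision set. Uniformly in $n$, it satisfies

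$$c_{d,n}=\Big(1+O\big(\sqrt{\ln d/d}\,\big)\Big)\sqrt{\frac{n}{2n+2}}\;\rho_d ,$$

where $\rho_d$ is the largest possible minimum distance of a point set of unit density in $\mathbb R^d$.

Section 3 treats one state variable, where the argument is short. Section 4 gives the algorithms for higher dimensions, and Section 5 proves the matching lower bounds.

## 2 Preliminaries

The *information space* $\mathcal I\subset\mathbb R^d$ is compact, with volume $|\mathcal I|>0$ and diameter $W$. The *decision set* $\mathcal P\subset\mathbb R^n$ is compact and convex, has nonempty interior, and lies in a ball of radius $R$. Norms of vectors are Euclidean.

In round $t$ the decision maker sees $k_t\in\mathcal I$, chooses $x_t\in\mathcal P$, and is then shown a convex cost $f_t$. At each point of $\mathcal P$ the cost has a subgradient of norm at most $G$.

**Minimax regret.** Fix $L>0$. A *policy* is an $L$-Lipschitz map $x:\mathcal I\to\mathcal P$, and $X_L$ is the set of policies. The $L$-regret is

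$$\sum_{t=1}^T f_t(x_t)-\min_{x\in X_L}\sum_{t=1}^T f_t(x(k_t)).$$

Let $V_T$ be the infimum of the worst-case $L$-regret over deterministic algorithms that know $\mathcal I,\mathcal P,G,L,T$. Randomization does not help, since a random decision can be replaced by its mean.

The symbol $o(1)$ refers to $T\to\infty$ with everything else fixed. In proofs we take $G=1$. For upper bounds we place the origin at the center of the enclosing ball, and for lower bounds in the interior of $\mathcal P$.

**Two facts from geometry** [Fed69]. By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Composing with a projection keeps its values in any closed convex set that contained them. By Jung's theorem, a set of diameter $\rho$ in $\mathbb R^n$ lies in a ball of radius $J_n\rho$, where

$$J_n=\sqrt{n/(2n+2)}.$$

**The linear game.** Let $\mathcal F$ be a class of maps $\mathcal I\to\mathbb R^n$. In the linear game for $\mathcal F$, the player sees $k_t$, predicts any $y_t\in\mathbb R^n$, and receives $g_t$ with $\|g_t\|\le1$. The regret is $\sup_{x\in\mathcal F}\sum_t\langle g_t,y_t-x(k_t)\rangle$. If the comparator is a sum of components, we may run one algorithm per component and add the predictions. The regret bounds then add.

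The next lemma collects known tools. Part (a) is Cutkosky's reduction [Cut20], part (b) is online gradient descent [Zin03], and part (c) is the standard bound for exponential weights [CBL06].

**Lemma 1 (Known).**

*(a) If all maps in $\mathcal F$ take values in a closed convex set, any algorithm can be made to predict in that set without increasing its worst-case regret.*

*(b) Let $\phi$ map $\mathcal I$ into a Hilbert space, with $\|\phi\|\le\Phi$. The rule*

$$y_t=-\frac{H}{\Phi\sqrt T}\sum_{s<t}\langle\phi(k_s),\phi(k_t)\rangle\,g_s$$

*has regret at most $\Phi H\sqrt T$ against all maps $k\mapsto\Theta\phi(k)$, where $\Theta$ is linear with Hilbert–Schmidt norm at most $H$.*

*(c) Let countably many experts predict in the ball of radius $r$. Exponential weighting with prior $\pi$ and rate $\eta$ loses at most $\ln(1/\pi_j)/\eta+\eta r^2t/2$ relative to expert $j$ in the first $t$ rounds. For $M$ experts and horizon $T$ this can be made $r\sqrt{2T\ln M}$.*

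*Proof of (a) and (b).* (a) Play the projection $x_t$ of $y_t$. If $\langle g_t,y_t-x_t\rangle\ge0$, pass $\tilde g_t=g_t$ to the algorithm. Otherwise pass $\tilde g_t=g_t-\langle g_t,\nu\rangle\nu$, where $\nu$ is the unit vector along $y_t-x_t$. Every $u$ in the set has $\langle\nu,x_t-u\rangle\ge0$. So in both cases $\|\tilde g_t\|\le1$ and $\langle g_t,x_t-u\rangle\le\langle\tilde g_t,y_t-u\rangle$.

(b) Put $\eta=H/(\Phi\sqrt T)$ and $S=\sum_tg_t\otimes\phi(k_t)$. Expanding $\|S\|^2$ gives $\sum_t\langle g_t,y_t\rangle\le\frac\eta2(\Phi^2T-\|S\|^2)$. Add $-\langle\Theta,S\rangle\le\frac\eta2\|S\|^2+\frac{H^2}{2\eta}$. ∎

By (a) and convexity, a bound in the linear game for $X_L$ is also a bound on the $L$-regret. We describe our algorithms in the linear game and leave this conversion implicit. With indicator features, (b) gives regret $r\sqrt{MT}$ against maps of norm at most $r$ that are constant on each of $M$ fixed cells.

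**Random costs.** Fix the states and let $f_t(x)=-\langle\xi_t,x\rangle$, where the $\xi_t$ are independent unit vectors of mean zero. Unused rounds receive the zero cost. Every algorithm has expected cost zero, so

$$V_T\ge\mathbf E\max_{x\in X_L}\sum_t\langle\xi_t,x(k_t)\rangle. \tag{1}$$

A *sign matrix* $\Xi$ has independent columns $\xi_t$, each uniform in $\{\pm n^{-1/2}\}^n$. If $\|v\|\le1$, each coordinate $Z$ of $\sqrt n\,\Xi v$ satisfies $\mathbf Ee^{\theta Z^2}\le(1-2\theta)^{-1/2}$ for $0\le\theta<1/2$ [Ach03]. Chernoff's bound then gives

$$\Pr\big[\|\Xi v\|>1+u\big]\le e^{-nu^2/2}\qquad(u\ge0). \tag{2}$$

## 3 A first example: one state variable

Let $\mathcal I=[0,W]$ and $\beta=L/R$. Algorithm Alg1 predicts

$$y_t=-\sqrt{\frac{R(R+LW)}{T}}\;\sum_{s<t}e^{-\beta|k_t-k_s|}\,g_s .$$

Sobolev kernels of this kind were used in online regression by Vovk [Vov06]. We show that, with the bandwidth $R/L$, this one gives the optimal constant against Lipschitz policies.

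**Theorem 2.** *For all $n$ and $T$, the $L$-regret of* Alg1 *is at most $G\sqrt{R(R+LW)T}$. If $\mathcal P$ is a ball of radius $R$, then*

$$\sup_n V_T=G\sqrt{R(R+LW)T}-O(T^{-1/6}),$$

*and for each fixed $n$, with an absolute constant $C$,*

$$\liminf_{T\to\infty}\frac{V_T}{G\sqrt{R(R+LW)T}}\ge1-C\sqrt{\frac{\ln(2n+LW/R)}{n}} .$$

*Proof of the upper bound.* In $L^2(-\infty,W)$ let $\phi(k)(z)=\sqrt{2\beta}\,e^{-\beta(k-z)}\mathbf 1[z\le k]$. Then $\langle\phi(k),\phi(k')\rangle=e^{-\beta|k-k'|}$. Extend a policy to $z<0$ by $x(z)=e^{\beta z}x(0)$. Differentiating $e^{\beta z}x(z)$ shows that

$$x(k)=\int\theta(z)\,\phi(k)(z)\,dz,\qquad\theta=\frac{x'+\beta x}{\sqrt{2\beta}} .$$

The half-line $z<0$ contributes $\|x(0)\|^2$ to $\int\|\theta\|^2$. On $[0,W]$ the cross term is the derivative of $\frac12\|x\|^2$. Hence

$$\int\|\theta\|^2=\frac{\|x(0)\|^2+\|x(W)\|^2}{2}+\frac1{2\beta}\int_0^W\big(\|x'\|^2+\beta^2\|x\|^2\big)\le R^2+RLW .$$

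Apply Lemma 1(b). ∎

The lower bound uses a policy for which the last inequality is nearly an equality.

**Lemma 3.** *If $\mathcal P$ is a ball of radius $R$ and $1\le m<T$, then*

$$V_T\ge\Big(1-4\sqrt{\tfrac{\ln(m+2)}{n}}\Big)\Big(1-\tfrac{m+1}{T}\Big)\,GR\,\sqrt{T\Big(1+m\tanh\tfrac{LW}{mR}\Big)} .$$

The proof is in Appendix A. Since $\tanh u\ge u-u^3/3$, the choices $m=\lceil T^{1/3}\rceil$ and $m=\lceil n(1+LW/R)\rceil$ give the two remaining claims of Theorem 2.

## 4 The general case

For $d\ge2$ the regret comes from small scales, and $R$ drops out of the leading term. In the plane all small scales contribute equally, so we learn them with a single kernel. For $d\ge3$ the scale $T^{-1/d}$ dominates, so we play a nearly optimal strategy in each small cell.

### 4.1 An algorithm for the plane

Let $\mathcal I_b$ be the closed $b$-neighborhood of $\mathcal I$. For $0<h<b$ define the vector field

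$$\psi_{h,b}(y)=\frac{y}{2\pi\|y\|^2}\Big(1-\frac{\|y\|^2}{b^2}\Big)\mathbf 1\big[h\le\|y\|\le b\big].$$

Integration in polar coordinates gives

$$\frac{\ln(b/h)-1}{2\pi}\le\int\|\psi_{h,b}\|^2\le\frac{\ln(b/h)}{2\pi}. \tag{3}$$

**Algorithm Alg2$(L,T,b)$.** Set $h=b/\sqrt T$. Add the predictions of two instances of Lemma 1(b).

- In the first, $\phi(k)\in L^2(\mathcal I_b)$ is the uniform density on the disk of radius $b$ about $k$. Take $\Phi=1/(b\sqrt\pi)$ and $H=R\sqrt{|\mathcal I_b|}$.
- In the second, $\phi(k)=\psi_{h,b}(\cdot-k)\in L^2(\mathcal I_b;\mathbb R^2)$. Take $\Phi=\sqrt{\ln T/(4\pi)}$ and $H=L\sqrt{\min(n,2)\,|\mathcal I_b|}$.

**Theorem 4.** *Let $d=2$. For all $T\ge2$ and $b>0$,*

$$L\text{-regret}(\mathrm{Alg2})\le G\sqrt T\left(L\sqrt{\frac{\min(n,2)\,|\mathcal I_b|\ln T}{4\pi}}+\frac Rb\sqrt{\frac{|\mathcal I_b|}{\pi}}+Lb\right).$$

*Put $U_T=GL\sqrt{|\mathcal I|\,T\ln T/(2\pi)}$. There are absolute constants $c,C>0$ such that, for all $\mathcal I$ and $\mathcal P$,*

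$$\max\Big\{c,\;1-C\sqrt{\tfrac{\ln 2n}{n}}\Big\}\le\liminf_{T\to\infty}\frac{V_T}{U_T}\le\limsup_{T\to\infty}\frac{V_T}{U_T}\le\sqrt{\frac{\min(n,2)}{2}} .$$

The second instance learns the derivative of the policy. All scales share this one parameter, so their costs add in squares.

*Proof.* Extend the policy $x$ to $\mathbb R^2$, with values in $\mathcal P$. Let $\bar x(k)$ be its mean over the disk of radius $b$ about $k$. A uniform point of that disk is farther than $u$ from $k$ with probability $1-u^2/b^2$. Writing $v_\theta=(\cos\theta,\sin\theta)$, we get

$$\bar x(k)-x(k)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^b\partial_u\,x(k+uv_\theta)\,\Big(1-\frac{u^2}{b^2}\Big)\,du\,d\theta .$$

The range $u<h$ contributes at most $Lh$ in norm. Therefore

$$\Big\|\,x(k)-\bar x(k)+\int Dx(z)\,\psi_{h,b}(z-k)\,dz\,\Big\|\le Lh. \tag{4}$$

The $n\times2$ matrix $Dx$ exists almost everywhere and has operator norm at most $L$, so $\|Dx\|_F^2\le\min(n,2)L^2$. Lemma 1(b) thus applies to both components, with $\Theta$ given by integration against $x$ and against $-Dx$. The error in (4) costs at most $LhT=Lb\sqrt T$. This proves the regret bound.

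For the upper limit take $b=(\ln T)^{-1/4}$, so that $|\mathcal I_b|\to|\mathcal I|$ by compactness. The lower limit is Lemma 12. ∎

**Implementation and running time.** Round $t$ uses $O(t)$ vector operations, $O(t)$ kernel evaluations and one projection. Each kernel value is an explicit integral that depends only on the distance between two states.

### 4.2 An algorithm for three or more dimensions

Let $d\ge3$. Put $\gamma=1-1/d$, $\mathcal C=[-\frac12,\frac12]^d$ and $r_0=\sqrt d/2$.

**Definition 1.** Let $\mathcal F_0$ be the class of $1$-Lipschitz maps $\mathcal C\to\mathbb R^n$ that vanish at the origin. Their values have norm at most $r_0$.

(i) Let $a(T)$ be the minimax regret in $T$ rounds of the linear game for $\mathcal F_0$. Set $c_{d,n}=\limsup_{T\to\infty}a(T)/T^{\gamma}$.

(ii) For $\lambda,B\ge0$, a *$(\lambda,B)$-cell algorithm* is an algorithm for this game whose regret after $t$ rounds is at most $\lambda t+B$, for every $t$.

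**Algorithm Alg3$(L,T,\tau)$.** The algorithm is given a cell algorithm and a number $\tau>0$. Set $s=(|\mathcal I|\tau/T)^{1/d}$, and let $j^*\ge0$ be least with $2^{j^*}s>W$. Enclose $\mathcal I$ in a half-open cube of side $2^{j^*}s$ and subdivide it dyadically. Let $z_j(k)$ be the center of the cube of side $2^js$ containing $k$. Add the following predictions.

- In each cube of side $s$, run a separate copy of the cell algorithm on the states $(k_t-z_0(k_t))/s$. Multiply its output by $Ls$.
- For each $j<j^*$, run Lemma 1(b) against maps of norm at most $Lr_02^js$ that are constant on the cubes of side $2^js$ meeting $\mathcal I$.
- Run Lemma 1(b) against constant maps of norm at most $R$.

The last two items are dyadic chaining, as in [GG15, LGW25a]. They handle only the coarse scales, whose share of the regret vanishes as $\tau$ grows.

**Theorem 5.** *For all $d\ge3$ and $n\ge1$ we have $0<c_{d,n}<\infty$, and for all $\mathcal I$ and $\mathcal P$,*

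$$V_T=(1+o(1))\;c_{d,n}\,GL\,|\mathcal I|^{1/d}\,T^{1-1/d}.$$

*For every $\varepsilon>0$ there are a number $\tau$ and a finite-state cell algorithm, depending only on $d,n,\varepsilon$, with which* Alg3 *has $L$-regret at most $(1+\varepsilon)V_T$ for all large $T$.*

The adversary decides how often each cell is visited. This is why the cell algorithm needs a guarantee at all times, and an affine guarantee can be summed over the cells.

**Lemma 6.** *With a $(\lambda,B)$-cell algorithm,*

$$\limsup_{T\to\infty}\frac{L\text{-regret}(\mathrm{Alg3})}{GL|\mathcal I|^{1/d}T^{\gamma}}\le\tau^{1/d}\Big(\lambda+\frac B\tau+2\sqrt{\frac d\tau}\Big). \tag{5}$$

*Proof.* Extend the policy to $\mathbb R^d$, with values in $\mathcal P$. With $z_j=z_j(k)$, write

$$x(k)=\big(x(k)-x(z_0)\big)+\sum_{j<j^*}\big(x(z_j)-x(z_{j+1})\big)+x(z_{j^*}).$$

Each term is a comparator for the corresponding part of Alg3. If $M_j$ cubes of side $2^js$ meet $\mathcal I$, the regret is at most

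$$Ls(\lambda T+BM_0)+Lr_0\sum_{j<j^*}2^js\sqrt{M_jT}+R\sqrt T .$$

For large $T$ we have $M_j(2^js)^d\le(2W)^d$ for all $j\le j^*$. For each fixed $j$, compactness gives $M_j(2^js)^d\le|\mathcal I|+o(1)$, that is, $M_j\le(1+o(1))2^{-jd}T/\tau$. By dominated convergence the bound is at most

$$LsT\Big(\lambda+\frac B\tau+\frac{r_0}{\sqrt\tau}\sum_{j\ge0}2^{j(1-d/2)}+o(1)\Big).$$

The series sums to less than $4$, and $sT=\tau^{1/d}|\mathcal I|^{1/d}T^\gamma$. ∎

**Lemma 7.** *There is one algorithm for $\mathcal F_0$, predicting in the ball of radius $r_0$, whose regret after $t$ rounds is at most $a(t)+O(\sqrt{dt}\,\ln 2t)$ for every $t\ge1$. The implied constant is absolute.*

*Proof.* Let expert $j$ predict in that ball, have regret at most $a(j)+1$ at time $j$, and predict zero afterwards. Use Lemma 1(c) with $\pi_j=1/(j(j+1))$. At each time $2^i$ reset the weights, without resetting the experts, and set $\eta=2^{-i/2}/r_0$. At time $t$ the loss relative to expert $t$ is at most $\sum_{2^i\le t}r_02^{i/2}\big(\ln(t(t+1))+\frac12\big)$. ∎

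*Proof of Theorem 5.* Predicting zero is an $(r_0,0)$-cell algorithm. Lemma 6, applied to $\mathcal C$ and the ball of radius $r_0$, therefore shows that $c_{d,n}<\infty$.

Fix $\eta>0$. Since $\gamma>1/2$, Lemma 7 gives regret at most $(c_{d,n}+\eta)t^\gamma+B_\eta$ for all $t$, with some constant $B_\eta\ge0$. This concave function lies below its tangent at $t=\tau$. So we have a cell algorithm with $\lambda\tau+B=(c_{d,n}+\eta)\tau^\gamma+B_\eta$. The right side of (5) becomes

$$c_{d,n}+\eta+B_\eta\tau^{-\gamma}+2\sqrt d\,\tau^{1/d-1/2},$$

which is below $c_{d,n}+2\eta$ for large $\tau$.

To make the cell algorithm finite-state, restart it every $t_0$ rounds. Also round its states and gradients to finite $\delta$-nets of $\mathcal C$ and of the unit ball. This increases $\lambda$ by at most $B/t_0+(1+2r_0)\delta$, which can be made arbitrarily small.

Positivity of $c_{d,n}$ is Lemma 10, and the matching lower bound is Lemma 11. ∎

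**Implementation and running time.** A round of Alg3 takes $O(\log T)$ dictionary accesses and vector operations, one step of the finite-state algorithm, and one projection. The transition table does not grow with $T$. It may be very large, and we claim only that it exists.

### 4.3 The constant in high dimension

Let $\Delta_d$ be the maximal density of a packing of equal balls in $\mathbb R^d$, and let $\omega_d$ be the volume of the unit ball. The largest minimum distance at unit density is $\rho_d=2(\Delta_d/\omega_d)^{1/d}$. The lattice $\mathbb Z^d$ and the bound $\omega_d\ge(2/\sqrt d)^d$ show that $1\le\rho_d\le\sqrt d$.

**Theorem 8.** *There is an absolute constant $C$ such that, for all $d\ge3$ and $n\ge1$,*

$$J_n\rho_d\le c_{d,n}\le\Big(1+C\sqrt{\tfrac{\ln d}{d}}\Big)J_n\rho_d .$$

The upper bound rests on two estimates, one for small $n$ and one that is independent of $n$. They are proved in Appendix B.

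**Lemma 9.** *Let $\alpha=((d+1)\rho_d)^d$. For all $T\ge1$, with absolute implied constants,*

*(i)* $\;a(T)\le\big(\frac{J_n}{d}+\frac4{d^2}\big)T+d^{O(n)}\sqrt{\alpha T}$,

*(ii)* $\;a(T)\le\big(\frac1{\sqrt2\,d}+\frac1{d^2}\big)T+d^{O(1)}\alpha^{1/4}T^{3/4}\sqrt{\ln 2T}$.

*Proof of Theorem 8.* Let $(J,\nu)$ be $(J_n,n)$ or $(1/\sqrt2,1)$, according to which estimate is used. Put $u=1+t/\alpha$. We have $\alpha\ge1$ and $\ln\alpha=O(d\ln d)$. Hence, at time $t$, the sublinear terms of Lemmas 7 and 9 total at most $E\alpha u^{4/5}$, where $E=d^{O(\nu)}$. Since $Eu^{4/5}\le u/d^2+E^5d^8$, we obtain a cell algorithm with

$$\lambda=J/d+5/d^2,\qquad B=\alpha\,d^{O(\nu)} .$$

Take $\tau=\alpha d^{C'\nu}$, where the absolute constant $C'$ is so large that $B/\tau+2\sqrt{d/\tau}\le d^{-2}$. Then (5), applied to $\mathcal C$ and the ball of radius $r_0$, gives

$$c_{d,n}\le(d+1)\rho_d\,d^{C'\nu/d}\Big(\frac Jd+\frac6{d^2}\Big)=\big(1+O(1/d)\big)\,d^{C'\nu/d}J\rho_d .$$

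If $n\le\sqrt{d/\ln d}$, use the first estimate. Otherwise use the second, together with $1/\sqrt2=J_n\sqrt{1+1/n}$. The lower bound is Lemma 10. ∎

## 5 Limitations of every algorithm

We begin with a short packing argument. We then match Alg3 for every $n$, and match Alg2 as $n$ grows.

### 5.1 Lower bounds in three or more dimensions

The first lemma refines the grid construction of [HM07, Lemma 6].

**Lemma 10.** $c_{d,n}\ge J_n\rho_d$.

*Proof.* Take $\mathcal I=\mathcal C$, $L=1$, and let $\mathcal P$ be the unit ball. By the definition of packing density, there are states $k_1,\dots,k_T\in\mathcal C$ with mutual distances at least $\rho=(1-o(1))\rho_dT^{-1/d}$.

Let $\xi_t$ be a uniformly random vertex of a regular simplex inscribed in the unit sphere. Its edges have length $1/J_n$. Thus $x(k_t)=J_n\rho\,\xi_t$ is $1$-Lipschitz, and for large $T$ it extends to a policy. By (1), $V_T\ge J_n\rho T$. Compare this with the bound $V_T\le(c_{d,n}+o(1))T^\gamma$ from Section 4.2. ∎

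**Lemma 11.** *For $d\ge3$ and all $\mathcal I$ and $\mathcal P$,* $\;V_T\ge(c_{d,n}-o(1))\,GL|\mathcal I|^{1/d}T^\gamma$.

We run a hard instance in each of many small cubes. The best policies in neighboring cubes need not fit together. We therefore first confine them to a class of small diameter, and then reflect the instance from cube to cube.

*Proof.* Fix $0<\eta<1$. By the Arzelà–Ascoli theorem, $\mathcal F_0$ is a union of finitely many classes, say $M$, each of diameter at most $\eta^2$ in the supremum norm. By Lemma 1(a) and (c), one of them has minimax regret at least $a(\tau)-r_0\sqrt{2\tau\ln M}$ at horizon $\tau$. Since $\gamma>1/2$, we can fix an integer $\tau$ and such a class $\mathcal F'$ whose minimax regret exceeds $(c_{d,n}-\eta)\tau^\gamma$.

The game has finitely many moves and perfect information. By backward induction, the adversary has a strategy that forces regret at least $(c_{d,n}-\eta)\tau^\gamma$ against $\mathcal F'$, whatever the predictions are.

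*Gluing.* Tile $\mathbb R^d$ by cubes of side $1+\eta$, one of them centered at the origin. Call the concentric unit cube of a tile its *core*. Reflections in the faces of the tiles define a $1$-Lipschitz folding map $p$ onto the central tile. It maps every core isometrically onto $\mathcal C$.

Choose any $x_Q\in\mathcal F'$ for each core $Q$. Points $k\in Q$ and $k'\in Q'$ of distinct cores are at least $\eta$ apart, so

$$\|x_Q(pk)-x_{Q'}(pk')\|\le\|k-k'\|+\eta^2\le(1+\eta)\|k-k'\| .$$

Now scale by $s=(|\mathcal I|\tau/T)^{1/d}/(1+2\eta)$. The map

$$x(sk)=\frac{Ls}{1+\eta}\,x_Q(pk),\qquad k\in Q,$$

is $L$-Lipschitz. For large $T$ its values lie in $\mathcal P$, so it extends to an $L$-Lipschitz map $\mathbb R^d\to\mathcal P$.

*Counting cubes.* Call a scaled tile *good* if every point of its core is within $s\eta/\tau$ of $\mathcal I$. In any other tile, at least a fixed positive fraction of the volume lies outside $\mathcal I$. As $s\to0$, the tile averages of $\mathbf 1_{\mathcal I}$ converge to $\mathbf 1_{\mathcal I}$ in $L^1$. The good tiles therefore have total volume at least $|\mathcal I|-o(1)$. For large $T$ there are at least $T/\tau$ of them.

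*The adversary.* Visit $\lfloor T/\tau\rfloor$ good tiles in turn, and run the strategy for $\tau$ rounds in each. Map its states into the scaled core by the inverse of $p$, and present the nearest points of $\mathcal I$. Report $(1+\eta)x_t/(Ls)$ to the strategy as the prediction, and use its vector $g_t$ as a linear cost.

Moving the states changes the cost of $x$ by at most $Ls\eta$ per tile. Choosing each $x_Q$ in hindsight, we get

$$V_T\ge\Big\lfloor\frac T\tau\Big\rfloor Ls\Big(\frac{(c_{d,n}-\eta)\tau^\gamma}{1+\eta}-\eta\Big).$$

Here $(T/\tau)\,s\,\tau^\gamma=|\mathcal I|^{1/d}T^\gamma/(1+2\eta)$. Let $T\to\infty$ and then $\eta\to0$. ∎

### 5.2 The lower bound in the plane

**Lemma 12.** *For $d=2$, with absolute constants $c,C>0$,* $\;\liminf_T V_T/U_T\ge\max\{c,\,1-C\sqrt{\ln(2n)/n}\}$.

We compete with a logarithmic potential of the random costs. For large $n$ its derivative has nearly constant norm, so it becomes Lipschitz after a change on a small set. Ambrosio, Stra and Trevisan [AST19] used such a truncated potential for random matchings. Truncation by a maximal function goes back to Acerbi and Fusco [AF84]. Here we need a version that loses only a factor close to one.

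*Proof.* First let $n$ exceed a large absolute constant, and put $\varepsilon=5\sqrt{\ln n/n}\le1/2$. Below, $C$ denotes absolute constants. Rescaling $\mathcal P$, we may assume $L=1$. Dilating $\mathcal I$ and $\mathcal P$ together, we may also assume $|\mathcal I_1|\le2|\mathcal I|$. Let $\mathcal P$ contain the ball of radius $r$ about the origin.

*The states.* Put $h=\sqrt{|\mathcal I|/T}$, $\ell=\ln(1/h)$ and $\psi=\psi_{h,1}$, with $T$ large. By averaging, some translate of $h\mathbb Z^2$ has $T$ points $k_1,\dots,k_T$ in $\mathcal I$. Define

$$\Gamma(y)=\frac1{2\pi}\int_{\max(\|y\|,h)}^{1}\frac{1-u^2}{u}\,du\quad\text{for }\|y\|\le1,$$

and $\Gamma=0$ elsewhere. Then $\nabla\Gamma=-\psi$ off two circles. There is an absolute constant $C_0$ such that, for every $z$ and every unit vector $v$,

$$\sum_t\langle\psi(z-k_t),v\rangle^2\le\frac1{h^2}\Big(\frac{\ell}{4\pi}+C_0\Big)=:\frac1{\sigma^2},\qquad\sum_t\Gamma(z-k_t)^2\le\frac C{h^2}. \tag{6}$$

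To see this, bound the first summand by $\chi(y)=\langle y,v\rangle^2/(4\pi^2\|y\|^4)$, where $y=z-k_t$ and $h\le\|y\|\le1$. The number $h^2\chi(y)$ differs by $O(h^3\|y\|^{-3})$ from the integral of $\chi$ over the square of side $h$ centered at $y$. These squares are disjoint. They lie in the annulus with radii $h/4$ and $2$, over which $\chi$ integrates to $\ln(8/h)/(4\pi)$. A disk of radius $u\ge h$ contains $O(u^2/h^2)$ lattice points, so summing over dyadic annuli bounds the total error by $O(1)$. The same summation gives the second inequality.

*The potential.* Let $\Xi$ be a sign matrix and $F(z)=\sigma\sum_t\Gamma(z-k_t)\,\xi_t$. This map vanishes outside $\mathcal I_1$. By (2) and (6), for almost every $z$ and every unit vector $v$,

$$\Pr\big[\|DF(z)v\|>1+u\big]\le e^{-nu^2/2},\qquad\mathbf E\|DF(z)\|_F^4\le C,\qquad\mathbf E\|F(z)\|^2\le C/\ell . \tag{7}$$

By (3), as $T\to\infty$,

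$$\mathbf E\int\|DF\|_F^2=\sigma^2T\int\|\psi\|^2\longrightarrow2|\mathcal I| . \tag{8}$$

Let $\zeta=(\|DF\|_{\rm op}-1-\varepsilon)_+$. For $n$ equally spaced unit vectors $v_i$ we have $\|DF\|_{\rm op}\le\max_i\|DFv_i\|/\cos(\pi/n)$. Hence $\zeta\le2\sum_i(\|DFv_i\|-1-\varepsilon/2)_+$, and

$$\mathbf E\,\zeta(z)\le2n\int_{\varepsilon/2}^\infty e^{-nu^2/2}\,du\le\frac4\varepsilon e^{-n\varepsilon^2/8}\le4\varepsilon^5 .$$

*Truncation.* Let $\zeta^*(z)$ be the supremum of the means of $\zeta$ over disks centered at $z$, and put $Z=\{\zeta^*>\varepsilon^3\}\cup\{\|F\|>r\}$. The Hardy–Littlewood inequality states that $|\{\zeta^*>u\}|\le(C/u)\int\zeta$. Together with (7), it gives $\mathbf E|Z|\le C\varepsilon^2|\mathcal I|$ for large $T$.

We claim that $F$ is $(1+2\varepsilon)^2$-Lipschitz outside $Z$. Let $z,z'\notin Z$ be at distance $\delta$, and let $w$ be uniform in the disk of radius $\varepsilon\delta$ about their midpoint. For $0<u\le1$, the point $z+u(w-z)$ is uniform in a disk of radius $u\varepsilon\delta$. That disk lies in the disk of radius $u\delta$ about $z$, so the mean of $\zeta$ over it is at most $\varepsilon^{-2}\zeta^*(z)\le\varepsilon$. Integrating along the segment gives

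$$\mathbf E_w\|F(w)-F(z)\|\le(\tfrac12+\varepsilon)\,\delta\,(1+2\varepsilon).$$

The same holds for $z'$, and the claim follows.

Extend $F/(1+2\varepsilon)^2$ from the complement of $Z$ to a $1$-Lipschitz map $x$ of the plane into the ball of radius $r$. Then $Dx=DF/(1+2\varepsilon)^2$ almost everywhere outside $Z$, and so

$$\int\langle Dx,DF\rangle\ge\frac{1}{(1+2\varepsilon)^2}\int\|DF\|_F^2-\int_{Z\cap\mathcal I_1}\big(\|DF\|_F^2+2\|DF\|_F\big).$$

By Cauchy–Schwarz and (7), the last integral has expectation at most $C\varepsilon|\mathcal I|$. By (8), the left side has expectation at least $2|\mathcal I|(1-C\varepsilon)$ for large $T$.

*The gain.* Apply (4) with $b=1$ at each $k_t$:

$$\sum_t\langle\xi_t,x(k_t)\rangle\ge\frac1\sigma\int\langle Dx,DF\rangle-\frac r\pi\int\Big\|\sum_{t:\,\|z-k_t\|\le1}\xi_t\Big\|\,dz-hT .$$

The last two terms have expectation $O(\sqrt T)$. Also $2|\mathcal I|/\sigma=(1+o(1))U_T$. Now (1) gives $\liminf_TV_T/U_T\ge1-C\varepsilon$.

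*Small $n$.* Fix $n_0$ for which this bound is at least $1/2$. Restricted to one coordinate, an algorithm for any $\mathcal P$ competes with scalar policies into $[-r,r]$. Running $n_0$ copies of it gives an algorithm for the ball of radius $r$ in $\mathbb R^{n_0}$, with at most $n_0$ times the regret. So we may take $c=1/(2n_0)$ for all $n$. Enlarging $C$ makes the other bound trivial for small $n$. ∎

### 5.3 The relation to matching and packing

For $n=1$ and independent uniform states, the right side of (1) is essentially the cost of a random bipartite matching. Ajtai, Komlós and Tusnády [AKT84] found its planar order $\sqrt{T\ln T}$. The use of the Poisson equation to obtain constants for such problems is due to Caracciolo, Lucibello, Parisi and Sicuro [CLPS14] and to [AST19], and it suggested our field $\psi_{h,b}$. The subdivision behind Theorem 5 follows the pattern of the theorem of Beardwood, Halton and Hammersley [BHH59]. Those results concern independent points, whereas our upper bounds hold for every sequence of states and costs.

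We have not found $c_{d,n}$ in closed form. By Theorem 8, finding it up to a factor $1+o(1)$ as $d\to\infty$ is equivalent to doing the same for $\Delta_d^{1/d}$, which is the asymptotic sphere-packing problem. For $d\le2$ and a fixed $n$, our upper and lower constants differ by the factors stated in Theorems 2 and 4. The exact constants in those cases remain open.

## A Proof of Lemma 3

Put $z_i=iW/m$ for $0\le i\le m$, and $q=e^{-2\beta W/m}$. Give the interior points weight $w_i=(1-q)/(1+q)$ and the two endpoints weight $1/(1+q)$. The total weight is $w=1+m\tanh(\beta W/m)$.

Summing geometric series shows that $\sum_iw_ie^{-2\beta|k-z_i|}=1$ whenever $k$ is a grid point. Between grid points this function is convex, so it is at most $1$ on $[0,W]$.

Present the state $z_i$ in $\lfloor Tw_i/w\rfloor$ rounds. This uses $T'\ge T-m-1$ rounds. Define $F:[0,W]\to\mathbb R^{T'}$ by

$$F(k)=R\sqrt{w/T}\,\big(e^{-\beta|k-k_t|}\big)_{t\le T'} .$$

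Then $\|F\|\le R$, and off the grid $\|F'\|=\beta\|F\|\le L$.

We move $F$ into $\mathbb R^n$ by a Johnson–Lindenstrauss projection. Let $\Xi$ be an $n\times T'$ sign matrix and $S=\{0,F(z_0),\dots,F(z_m)\}$. Let $\Lambda$ be the larger of $1$ and the Lipschitz constant of $\Xi$ on $S$. By (2) and a union bound,

$$\mathbf E(\Lambda-1)^2\le\int_0^\infty\min\Big\{1,\tfrac{(m+2)^2}{2}e^{-nu/2}\Big\}\,du\le\frac{5\ln(m+2)}{n}.$$

Extend $\Xi/\Lambda$ from $S$ to a $1$-Lipschitz map $\mathbb R^{T'}\to\mathbb R^n$. The extension fixes the origin, so its composition $x$ with $F$ is a policy. We have $\sum_t\langle\xi_t,x(k_t)\rangle=Y/\Lambda$, where

$$Y=R\sqrt{w/T}\sum_{s,t}e^{-\beta|k_s-k_t|}\langle\xi_s,\xi_t\rangle .$$

Its mean is $\mu=RT'\sqrt{w/T}$. The products $\langle\xi_s,\xi_t\rangle$ with $s<t$ are uncorrelated and have variance $1/n$, so $\mathbf EY^2\le3\mu^2$. Hence

$$\mathbf E[Y/\Lambda]\ge\mu-\mathbf E\big[|Y|(\Lambda-1)\big]\ge\mu\Big(1-\sqrt{15\ln(m+2)/n}\Big).$$

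The lemma follows from (1). ∎

## B Proof of Lemma 9

Put $\rho=1/d$ and $\delta=1/d^2$. Let $\mathcal N\subset\mathcal C$ be a $\delta$-net with $\ln|\mathcal N|=O(d\ln d)$. Rounding the states to $\mathcal N$ costs at most $\delta T$, so assume that they lie in $\mathcal N$.

Call two points *adjacent* if their distance is at most $\rho$. In particular, each point is adjacent to itself. Repeating an independent set with period $1+\rho$ in each coordinate gives a set of minimum distance at least $\rho$. An independent set therefore has at most $((1+\rho)\rho_d/\rho)^d=\alpha$ points.

In both parts we approximate the comparator $x\in\mathcal F_0$ using a short list, and run exponential weights over all possible lists.

*Proof of (i).* Let $\mathcal V$ be a $\delta$-net of the ball of radius $r_0$ in $\mathbb R^n$, with $|\mathcal V|=d^{O(n)}$. Color each $k\in\mathcal N$ by a point $\hat x(k)\in\mathcal V$ within $\delta$ of $x(k)$. For each color, list a maximal independent subset of the points of that color. There are at most $(|\mathcal N|+1)^{\alpha|\mathcal V|}$ possible lists.

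Let $S(k)$ be the set of colors of listed points adjacent to $k$. By maximality it contains $\hat x(k)$. By the Lipschitz condition, all its elements are within $\rho+2\delta$ of $\hat x(k)$.

Let $S'(k)$ consist of those elements of $S(k)$ that are within $\rho+2\delta$ of every element of $S(k)$. This set is determined by the list, contains $\hat x(k)$, and has diameter at most $\rho+2\delta$. The center of its smallest enclosing ball lies in its convex hull. By Jung's theorem, this center is within $J_n(\rho+2\delta)+\delta\le J_n\rho+3\delta$ of $x(k)$.

For each list that arises from some $x$, create an expert that predicts these centers. Lemma 1(c) gives (i). ∎

*Proof of (ii).* Fix the whole sequence $k_1,\dots,k_T$ and the comparator $x$. The first three steps construct a list from them. The algorithm in the last step does not need to know it.

*Scaling.* Let $A_{st}=1$ if $k_s$ and $k_t$ are adjacent, and $A_{st}=0$ otherwise. We use a symmetric Sinkhorn scaling [SK67]. The function $\frac12w^\top Aw-\sum_s\ln w_s$ attains its minimum on the positive orthant, because $w^\top Aw\ge\|w\|^2$ there. At the minimum, $w_s\sum_tA_{st}w_t=1$ for all $s$. Thus $P_{st}=w_sA_{st}w_t$ is symmetric and stochastic, and $1/T\le w_s\le1$.

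Since $P_{st}\le(P_{ss}+P_{tt})/2$,

$$\sum_{s,t}P_{st}^2\le\sum_sP_{ss}=\sum_s\frac{w_s}{\sum_tA_{st}w_t}\le\alpha. \tag{9}$$

The last step is the weighted Caro–Wei bound, used for bandits in [MS11]. To prove it, give round $s$ an independent exponential clock of rate $w_s$. The rounds that ring first among their neighbors form an independent set, and the sum is its expected size.

*Smoothing.* Let $X$ be the matrix with rows $x(k_t)$. Put $\tilde X=(X+PX)/2$ and $\bar X=P\tilde X$, with rows $\tilde x_t$ and $\bar x_t$. These rows have norm at most $r_0$, and $X-\bar X=(I-P)(I+P/2)X$. Every eigenvalue $u$ of $P$ lies in $[-1,1]$, so

$$(1-u)(1+u/2)^2=1-u^2(3+u)/4\le1 .$$

Therefore

$$\|X-\bar X\|_F^2\le\operatorname{tr}X^\top(I-P)X=\frac12\sum_{s,t}P_{st}\|x(k_s)-x(k_t)\|^2\le\frac{T\rho^2}{2}.$$

By Cauchy–Schwarz, $\sum_t\|x(k_t)-\bar x_t\|\le T\rho/\sqrt2$.

*Sampling.* We apply Maurey's empirical method. Let $m=\lceil\sqrt{\alpha T}\rceil$, and draw rounds $s_1,\dots,s_m$ independently and uniformly. Put

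$$p_t=\frac Tm\sum_iP_{ts_i},\qquad q_t=\frac Tm\sum_iP_{ts_i}\tilde x_{s_i},\qquad\hat x_t=q_t/p_t,$$

with $\hat x_t=0$ if $p_t=0$. The means of $p_t$ and $q_t$ are $1$ and $\bar x_t$. Their variances are at most $\frac Tm\sum_sP_{ts}^2$ and $r_0^2$ times this quantity. Also $\|\hat x_t-\bar x_t\|\le r_0|1-p_t|+\|q_t-\bar x_t\|$. By (9) and Cauchy–Schwarz, some sample satisfies

$$\sum_t\|\hat x_t-\bar x_t\|\le2r_0T\sqrt{\alpha/m}.$$

The factor $w_t$ cancels from $\hat x_t$. So $\hat x_t$ is the mean of the $\tilde x_{s_i}$, with weights $w_{s_i}$, over those $i$ for which $k_{s_i}$ is adjacent to $k_t$. Round each $w_{s_i}$ up to a multiple of $T^{-2}$. This multiplies it by at most $1+1/T$, and moves each $\hat x_t$ by at most $2r_0/T$.

*The algorithm.* Create one expert for each list of $m$ points of $\mathcal N$ with weights in $\{T^{-2},2T^{-2},\dots,1\}$. Its feature vector $\phi(k)\in\mathbb R^m$ holds the weights of the listed points adjacent to $k$, normalized to sum to one. If no listed point is adjacent to $k$, then $\phi(k)=0$. In all cases $\|\phi(k)\|\le1$.

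By Lemma 1(a) and (b), the expert can predict in the ball of radius $r_0$ with regret at most $r_0\sqrt{mT}$ against all maps $\Theta\phi$ for which the columns of $\Theta$ lie in that ball. For the list constructed above, one such map gives the rounded vectors $\hat x_t$.

There are at most $(|\mathcal N|T^2)^m$ experts, so Lemma 1(c) gives

$$a(T)\le\Big(\frac\rho{\sqrt2}+\delta\Big)T+2r_0T\sqrt{\frac\alpha m}+2r_0+r_0\sqrt{mT}+r_0\sqrt{2mT\ln(|\mathcal N|T^2)} .$$

Since $\sqrt{\alpha T}\le m\le2\sqrt{\alpha T}$, this proves (ii). ∎
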